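# Small Contexts Solve Every Permutation Puzzle

Claude

*Autonomous unpublished manuscript*

## Abstract

Levin Tree Search with context models (LTS+CM) learns to solve the Rubik's cube from tables that each look at two cubies. We ask whether small tables are enough for every puzzle, and prove that they are. For any permutation puzzle with $n$ pieces and diameter $D$, a context model with $\mathrm{poly}(n,D)$ contexts in total has parameters with which LTS solves every state in $O(n^4D^3\log n)$ expansions. The tables can be laid out without knowing any solution. Filled with other numbers, they sum to a heuristic with no local minimum except the goal. For sliding-tile puzzles of all sizes, and for all puzzles of polynomial diameter whose moves generate a primitive group, each context needs to see only a constant number of pieces. The proof reroutes macro-operators at random so that a few pieces act as their program counter. We also show that the polynomial dependence on $D$ is necessary for heuristics, and that models which solve a puzzle quickly can be unable to fit its shortest solutions.

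## 1 Introduction

We study which search problems can be solved quickly by a policy built from small lookup tables. The setting is satisficing: any solution is acceptable, and the cost is the number of node expansions.

Levin Tree Search (LTS) turns a policy into a search algorithm with a bound on this cost [Orseau et al., 2018]. Orseau et al. [2023] represent the policy by a context model, a normalized product of table lookups, and prove that the bound is convex in the table entries. Their policy for the Rubik's cube sees only pairs of cubies and the last action. It needs a few hundred expansions, and its solutions are about four times longer than optimal. Pairs of cubies have since been used, together with rerooting, for the $4\times4\times4$ cube [Orseau et al., 2026].

Convexity lets us find the best parameters for a given set of solutions. It does not tell us whether any parameters are good, and for puzzles there is reason to doubt it. The classical general method places one piece at a time with macro-operators [Sims, 1970; Korf, 1985]. Macros are also a standard way to leave the local minima of a heuristic [Finkelstein and Markovitch, 1998]. But a macro scrambles the solved pieces before restoring them, so the solver must remember which macro it is running and how far it has got. A context model has nowhere to store this.

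The closest theory is that of *correlation complexity*, the number of state variables that each term of an additive heuristic must see for the heuristic to have no local minima [Seipp et al., 2016]. It has been determined for several individual planning domains. Dold and Helmert [2024a] show that it can be arbitrarily large when nested macros are unavoidable. Dold and Helmert [2024b] obtain backtrack-free search with two variables per term, but they change the task to do so. We know of no published bound for permutation puzzles in general. One can unroll a macro table into a decision tree and apply Blum's [1992] conversion to decision lists. This leads to contexts on $O(\log(nD))$ pieces, but a table on that many pieces can have superpolynomial size.

We show that tables of polynomial size always suffice, for policies and for heuristics, with no change to the puzzle. For the symmetric group and other primitive groups, the number of pieces per context drops to $O(\log(nD)/\log n)$, a constant when the diameter is polynomial. The idea is to choose macros along which a small set of pieces never takes the same configuration more than three times. We find them by routing through random intermediate points, as in Valiant and Brebner [1981] and Broder et al. [1994]. The new difficulty is that a route for a few pieces must also produce a prescribed permutation of all the others.

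Section 2 defines puzzles and context models, and Section 3 states the main theorem and its consequences. Section 4 reduces the theorem to the existence of a *script*, which Section 5 constructs. Section 6 gives the lower bounds.

## 2 Notation and Problem Definition

Let $[n]=\{1,\dots,n\}$. Permutations are composed from right to left, and $[\![\cdot]\!]$ denotes an indicator.

**Puzzles.** A *permutation puzzle* has $n\ge2$ pieces and $n$ locations. A state is a bijection $x:[n]\to[n]$, where $x(i)$ is the location of piece $i$. Piece 1 is the *pilot*. Each location $\ell$ has a set $\mathcal A(\ell)$ of at most $A$ non-identity permutations of the locations. The actions at state $x$ are those of $\mathcal A(x(1))$, and action $a$ leads to $ax$. Actions are reversible: $a\in\mathcal A(\ell)$ implies $a^{-1}\in\mathcal A(a(\ell))$.

The goal is the identity $\mathrm{id}$. We write $X$ for the set of states connected to it, and $D\ge1$ for the diameter of the graph on $X$.

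In a sliding-tile puzzle, the pilot is the blank. In a *group puzzle*, $\mathcal A(\ell)$ does not depend on $\ell$, and $X$ is the group generated by the actions. The Rubik's cube is a group puzzle whose pieces are its stickers.

**Context models.** For a set $I$ of pieces, the restriction $x|_I$ is a *configuration*, and $X_I=\{x|_I:x\in X\}$. The *mutex set* on $I$ is a table with one context for each configuration. Its *arity* is $|I|$ and its *size* is $|X_I|$. A context model is a family $\mathcal M$ of such sets $I$, with a parameter $\beta_{c,a}\in[\ln\varepsilon_{\rm low},0]$ for each context $c$ and action $a$. Following Orseau et al. [2023], its scores and its policy are

$$
s(x,a)=\sum_{I\in\mathcal M}\beta_{x|_I,\,a},\qquad
\pi(a\mid x)=(1-\varepsilon_{\rm mix})\frac{e^{s(x,a)}}{\sum_{a'}e^{s(x,a')}}+\frac{\varepsilon_{\rm mix}}{|\mathcal A(x(1))|},
$$

where $a'$ ranges over the available actions. Their cube model indexes mutex sets by locations rather than by pieces. When all sets up to a given arity are used, the two conventions give the same contexts.

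A solution of length $d$ whose action probabilities multiply to $p$ has *LTS loss* $d/p$.

**Theorem 1 (LTS upper bound; Orseau et al., 2023, Theorem 1).** *If the start state has a solution of LTS loss $d/p$, then LTS finds a solution within $1+d/p$ expansions.*

**Heuristics.** A *heuristic on $\mathcal M$* is a function $h(x)=\sum_{I\in\mathcal M}h_I(x|_I)$ with arbitrary real table entries. It is *descending* if every state other than the goal has a neighbour of strictly smaller value. Our puzzles have no dead ends. With one variable per piece, their correlation complexity is therefore the least $k$ for which a descending heuristic of arity at most $k$ exists.

We need one structural fact. For a set $B$ containing the pilot, let $H_B=\{g\in X:g(i)=i\text{ for all }i\in B\}$. The *fiber* of a configuration $r\in X_B$ is $\{x\in X:x|_B=r\}$.

**Lemma 2 (Relabeling).** *The set $H_B$ is a group. For $g\in H_B$, the map $x\mapsto xg$ is an automorphism of $X$ that preserves action labels. The fibers are the sets $xH_B$, so they all have the same size.*

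*Proof.* Let $g$ be any permutation fixing $B$ pointwise. Since $(xg)(1)=x(1)$ and $a(xg)=(ax)g$, the map $x\mapsto xg$ is a label-preserving automorphism of the graph on all $n!$ bijections. It permutes the connected components. Hence $Xg=X$ as soon as it sends one state of $X$ into $X$. In particular $Xg=X$ exactly when $g\in X$, so $H_B$ is a group. If $x,y\in X$ agree on $B$, then $g=x^{-1}y$ fixes $B$ and satisfies $xg=y$, so $g\in H_B$. ∎

Because $B$ contains the pilot, actions also act on $X_B$. The resulting graph has diameter at most $D$. An action sequence leading from $r$ to $r'$ maps the fiber of $r$ bijectively onto that of $r'$.

## 3 Small Contexts Suffice

Define

$$
V=12\,n^4(D+1)^3\ln n,\qquad \Lambda=3nV^2 .
$$

A *register* is any set $B$ of pieces that contains the pilot and satisfies $|X_B|\ge\min\{\Lambda,|X|\}$. Its context model is

$$
\mathcal M(B)=\{B\cup I:\ I\subseteq[n]\setminus B,\ |I|\le3\}.
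$$

This model has at most $n^6|X_B|$ contexts. It does not use the last action.

**Theorem 3 (Universality).** *Let $B$ be any register of any permutation puzzle.*

*(a) Suppose $\varepsilon_{\rm mix}\le1/(4V)$ and $\varepsilon_{\rm low}\le(4AV)^{-90}$. There are parameters for $\mathcal M(B)$ such that, from every state, following the most probable action reaches the goal within $V$ steps, along a path of probability at least $1/2$. Hence LTS needs at most $1+2V$ expansions.*

*(b) There is a descending heuristic on $\mathcal M(B)$ for which steepest descent reaches the goal from every state within $V$ steps.*

The proof occupies Sections 4 and 5. It remains valid when $D$ is any upper bound on the diameter. We first show that registers can be small.

**Corollary 4 (Polynomial size).** *For every permutation puzzle, Theorem 3 applies to a model with at most $n^7\Lambda$ contexts and arity $O(\log(nD))$.*

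*Proof.* Take the least $b$ for which $[b]$ is a register. Adding a piece multiplies the number of configurations by at most $n$, so $|X_{[b]}|\le n\Lambda$. Discard every piece $i>1$ whose location is determined by those of the earlier pieces. This does not change the fibers. By Lemma 2, each remaining piece $i>1$ multiplies the number of configurations by a subgroup index, which is at least 2. So at most $1+\log_2(n\Lambda)$ pieces remain. ∎

A permutation group is *primitive* if it is transitive and preserves no nontrivial partition. The symmetric and alternating groups are examples.

**Corollary 5 (Constant arity).** *The conclusions of Theorem 3 hold for the model of all mutex sets of arity at most $k$, where:*

*(a) $k=22$ for the $m\times m$ sliding-tile puzzle, for all sufficiently large $m$;*

*(b) $k=O(\log(nD)/\log n)$ for every group puzzle whose group is primitive.*

*Proof.* It suffices to find a register of at most $k-3$ pieces, since unused tables can be made constant.

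(a) Here $n=m^2$ and $D=O(n^{3/2})$ [Parberry, 1995], so $\Lambda=O(n^{18}\log^2n)$. For $m\ge3$, the group $H_{\{1\}}$ is the alternating group on the tiles [Wilson, 1974]. For large $n$ we thus have $|X_{[19]}|=n(n-1)\cdots(n-18)\ge\Lambda$.

(b) A *base* of a permutation group $G$ is a set of points that only the identity fixes pointwise. Halasi et al. [2019, Theorem 1.1] prove that a primitive group of degree $n$ has a base of size $t\le2\log|G|/\log n+24$. Since $|G|\ge n$, we get $t\le26\log|G|/\log n$.

Let $b=\lceil52\log\Lambda/\log n\rceil$. If $t\le b$, the base and the pilot form a register, because they determine the state. Otherwise, split the base into at most $2t/b$ parts of size at most $b$. A state is determined by its configurations on the parts. So some part has at least $|G|^{b/(2t)}\ge n^{b/52}\ge\Lambda$ configurations. This part and the pilot form a register. ∎

Consequently, a family of primitive group puzzles can be solved in polynomially many expansions by models of constant arity *if and only if* its diameter is polynomial. The condition is necessary because LTS expands every ancestor of the solution it returns.

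Polynomial diameter is known for almost all pairs of generators of the symmetric group [Babai and Hayes, 2005], and for all generating sets of transitive soluble groups [Eberhard et al., 2026]. The conjecture of Babai and Seress [1992] implies it for all generating sets of the symmetric and alternating groups. By Theorem 3(b), both corollaries also bound correlation complexity.

## 4 Scripts

Fix a register $B$ and write $R=X_B$. A *box* is a set of the form $\{x\in X:x(i)\in Y_i\text{ for all }i\}$, where $Y_i$ is a single location for each $i\in B$. Each box lies in one fiber. A *rule* consists of a box, an action available there, and a nonnegative integer *value*.

A *script* is a set of rules with three properties.

- **(S1)** Each fiber has at most four rules. Their values are distinct and their boxes cover the fiber.
- **(S2)** There is exactly one rule of value 0, and its box is $\{\mathrm{id}\}$.
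- **(S3)** The action of any other rule takes each state of its box into the box of a rule of smaller value.

**Theorem 6 (Scripts exist).** *Every register has a script whose values are at most $V$.*

With a script, reading the register leaves at most four candidate rules. Deciding which one applies may require looking at every piece. The next proof lets the sum of the scores make this decision, three pieces at a time.

*Proof of Theorem 3, given Theorem 6.* Fix a fiber and number its rules $j=1,2,\dots$ by increasing value $v_j$. Let $a_j$ be the action of rule $j$, and let $Y_{j,i}$ be the sets defining its box. For $x$ in the fiber, put

$$
m_j(x)=\sum_{i\notin B}[\![x(i)\notin Y_{j,i}]\!],\qquad F_j(x)=\prod_{q<j}m_q(x).
$$

Let $j^*$ be the first rule whose box contains $x$, and write $v(x)=v_{j^*}$ and $a(x)=a_{j^*}$. By (S2) and (S3), the action $a(x)$ strictly decreases $v$ at every state other than the goal. Since $m_{j^*}(x)=0$, and $m_q(x)\ge1$ for $q<j^*$,

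$$
1\le F_j(x)\le F_{j^*}(x)\le n^3\quad\text{for }j\le j^*,\qquad F_j(x)=0\quad\text{for }j>j^*. \tag{1}
$$

Expanding the product writes $F_j$ as a sum of indicators, one for each tuple of $j-1\le3$ pieces outside $B$. Assign a tuple with underlying set $I$ to the table on $B\cup I$. At most six tuples of a given length have the same underlying set. So $F_j$ is a sum of tables of $\mathcal M(B)$ with entries in $[0,6]$. Every table sees $B$, so different fibers use different entries.

(a) Let $\lambda=\ln(4AV)$ and define

$$
s(x,a)=\lambda\sum_j2^{j-1}[\![a=a_j]\!]\,F_j(x).
$$

The table entries lie in $[0,90\lambda]$. Subtracting $90\lambda$ from all of them leaves the policy unchanged and puts them in $[\ln\varepsilon_{\rm low},0]$.

Before this shift, (1) shows that $a(x)$ has score at least $\lambda2^{j^*-1}F_{j^*}(x)$. Every other action has score at most $\lambda(2^{j^*-1}-1)F_{j^*}(x)$. The gap is at least $\lambda$, so

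$$
\pi(a(x)\mid x)\ge(1-\varepsilon_{\rm mix})(1-Ae^{-\lambda})\ge1-\frac1{2V}.
$$

Following $a(\cdot)$ reaches the goal within $V$ steps, and the path has probability at least $1/2$. Theorem 1 gives the bound on expansions.

(b) Let $W=4n^3$ and $h(x)=\sum_jW^{v_j}F_j(x)$. The values in a fiber are distinct, so (1) gives

$$
W^{v(x)}\le h(x)\le2n^3W^{v(x)}<W^{v(x)+1}.
$$

Thus $v=\lfloor\log_Wh\rfloor$. Every state other than the goal has a neighbour with smaller $v$. A neighbour that minimizes $h$ therefore has smaller $v$, and hence smaller $h$. ∎

## 5 Routing the Register

To prove Theorem 6 we need macros that rarely repeat a configuration of the register. Macros given in advance need not have this property.

**Example 7 (Nested macros).** Let $a_1,\dots,a_t$ be disjoint transpositions. Let $w_0$ be empty, and let $w_j$ be the sequence $w_{j-1},a_j,w_{j-1}$. Along $w_t$ there are $2^t$ states, but any $b$ pieces take at most $2^b$ configurations. Some configuration therefore occurs at least $2^{t-b}$ times.

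We build new macros from short random sequences that never repeat a configuration.

### 5.1 Hops and Links

A *hop* from $r$ to $r'$ is a walk from $r$ to $r'$ in the graph on $R$, recorded with its actions, that visits at most $D+1$ configurations and none of them twice. Let $\kappa=n(D+1)$.

**Lemma 8 (Random hops and random steps).**

*(a) There are distributions $\mu_{r,r'}$ over hops from $r$ to $r'$ with the following property. If $r$ and $r'$ are independent and uniform, then the hop visits any given configuration with probability at most $\kappa/|R|$.*

*(b) There is a symmetric Markov kernel $S$ on $X$ that either stays put or takes one action, with probabilities depending only on the pilot's location. For every $f:X\to\mathbb R$ of sum zero, it satisfies $\|Sf\|_2\le\big(1-\frac1{2\kappa D}\big)\|f\|_2$.*

The proof is in Appendix A. Now set

$$
T=\lceil2\kappa Dn\ln n\rceil,\qquad L=3T+3.
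$$

Since $n^2(D+1)\ln n\ge1$, we have $L\le6n^2(D+1)^2\ln n$, that is,

$$
2n^2L(D+1)\le V. \tag{2}
$$

A *joint* is a uniform configuration $q$ followed by one $S$-step, which leads to a configuration $q'$. As $S$ is symmetric and the fibers have equal size, $q'$ is also uniform.

A *random link* from $r$ to $r'$ is drawn as follows. Draw independent joints $(q_t,q'_t)$ for $t\in[L-1]$, and set $q'_0=r$ and $q_L=r'$. For each $t\in[L]$, independently draw a hop from $\mu_{q'_{t-1},q_t}$. The link is the concatenation of the $L$ hops and the steps between them.

A link takes the register from $r$ to $r'$. The next lemma shows that we can also prescribe its effect on all the other pieces, at little cost to the distribution of any two hops.

**Lemma 9 (Steering).** *Let $z,z'\in X$, and draw a random link from $z|_B$ to $z'|_B$. Say that it* arrives *if its actions take $z$ to $z'$. Arrival has positive probability. For every event $\mathcal F$ determined by at most two specified hops,*

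$$
\Pr(\mathcal F\mid\text{arrival})\le3\Pr(\mathcal F).
$$

*Proof.* Let $P$ be the kernel on $X$ that, from $x$, picks a uniform target $q\in R$ and applies a hop drawn from $\mu_{x|_B,q}$. Each hop is a bijection between fibers, so $P$ preserves the uniform distribution. It is therefore doubly stochastic. It preserves functions of sum zero and does not increase $\|\cdot\|_2$.

Apply $(PS)^TP$ to the function $f=\mathbf 1_{u'}-1/|X|$, which has sum zero and norm at most 1. By Lemma 8(b), for all $u,u'\in X$,

$$
\left|\big((PS)^TP\big)(u,u')-\frac1{|X|}\right|\le e^{-T/(2\kappa D)}\le n^{-n}\le\frac1{2|X|}. \tag{3}
$$

Removing the specified hops leaves at least $3T+1$ hops in at most three runs. So some $T+1$ consecutive hops avoid them. Condition on everything except these $T+1$ hops and the $T$ joints between them. This determines whether $\mathcal F$ holds.

The conditioning also fixes the state $u$ at which these hops begin and the configuration at which they end. Exactly one state $u'$ in the fiber of that configuration is taken to $z'$ by the rest of the link. In the chain $(PS)^TP$, the last target equals $u'|_B$ with probability $1/|R|$, independently of the earlier steps. The conditional probability of arrival is thus $|R|\,((PS)^TP)(u,u')$.

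By (3), this lies between $\frac12|R|/|X|$ and $\frac32|R|/|X|$, whatever we conditioned on. Both claims follow from Bayes' rule. ∎

### 5.2 Construction of the Script

*Proof of Theorem 6.* If $|R|=|X|$, give each state its own rule. Its value is the distance to the goal, and its action starts a shortest solution. The action at the goal is arbitrary.

From now on assume $\Lambda\le|R|<|X|$. Renumber pieces and locations so that $B=[b]$, and write $H_i=H_{[i]}$.

**Step 1: a chain of sets.** We refine the stabilizer chain of Sims [1970]. For $i>b$, let $O_i=\{g(i):g\in H_{i-1}\}$. For $i\in J\subseteq O_i$, let

$$
C(i,J)=\{g\in H_{i-1}:g(i)\in J\}.
$$

Then $C(i,O_i)=H_{i-1}$ and $C(i,\{i\})=H_i$. Deleting one element other than $i$ from $J$ removes one coset $gH_i$.

Perform these deletions one at a time for $i=b+1,\dots,n$. We obtain sets $H_b=C_0\supset C_1\supset\dots\supset C_K=\{\mathrm{id}\}$, where $1\le K\le n^2/2$. For each $k$ there are $g_k\in H_b$ and $i_k>b$ such that

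$$
C_{k-1}=C_k\cup g_kH_{i_k},\qquad H_{i_k}\subseteq C_k. \tag{4}
$$

By Lemma 2, for any $u\in X$,

$$
uC(i,J)=\{x\in X:\ x(j)=u(j)\text{ for }j<i,\ \ x(i)\in u(J)\}.
$$

So every set $uC_k$ or $uH_{i_k}$ is a box.

**Step 2: a network of links.** Draw independent uniform states $z_1,z'_1,\dots,z_{K-1},z'_{K-1},z_K$, and set $z'_K=\mathrm{id}$. Call these the *junctions*. For each $k\in[K]$ we use the following links, each labeled with a set called its *cargo*.

| Link | From | To | Cargo |
|---|---|---|---|
| main | $z_k$ | $z'_k$ | $C_k$ |
| repair | $z_kg_k$ | $z'_k$ | $H_{i_k}$ |
| connector (for $k<K$) | $z'_k$ | $z_{k+1}$ | $C_k$ |

Since $z_kg_k$ and $z_k$ agree on $B$, we regard the repair link as starting at the junction $z_k$. Given the junctions, draw the links independently, each conditioned on arrival.

Consider the abstract graph whose vertices are the junctions and joints, and whose edges are the hops. It has maximum degree 3 and no cycle of length less than $2L$. Call two hops *adjacent* if they share a vertex of this graph. By (2), the number $Q\le3KL$ of hops satisfies

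$$
Q(D+1)\le\tfrac34V. \tag{5}
$$

**Step 3: non-adjacent hops can be made disjoint.** Fix two non-adjacent hops, and first omit the conditioning on arrival. The two hops are then independent, because their four ends are distinct and independently drawn.

At most one of them touches the fixed junction $z'_K$. So at least one has independent uniform end configurations, while the other visits at most $D+1$ configurations. By Lemma 8(a), they share a configuration with probability at most $(D+1)\kappa/|R|$.

Now restore the conditioning, and apply Lemma 9 for each value of the junctions. The probability grows by a factor of at most 3 if the hops are in the same link. It grows by at most 9 otherwise, since links are independent given the junctions. By (5), the probability that some non-adjacent pair shares a configuration is at most

$$
\frac{Q^2}2\cdot\frac{9n(D+1)^2}{|R|}\le\frac{81}{32}\cdot\frac{nV^2}{\Lambda}<1.
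$$

Fix an outcome in which no such pair exists. The hops through any one configuration are pairwise adjacent. In a graph without triangles, pairwise adjacent edges have a common vertex. Hence **at most three hops visit any configuration**. Every link also contains an action, because its first and last hops are disjoint.

**Step 4: the rules.** Consider a link with cargo $C$, states $u_0,\dots,u_d$, and actions $a_0,\dots,a_{d-1}$. For each $t<d$, create a rule with box $u_tC$ and action $a_t$. This action maps $u_tC$ onto $u_{t+1}C$.

List the rules by increasing $k$, then in the order main, repair, connector, and then by increasing $t$. Append the goal rule, with box $\{\mathrm{id}\}$ and an arbitrary action. Give each rule, as its value, the number of rules after it in the list. By (5), the largest value $M$ is at most $\frac34V$.

Property (S3) is clear inside a link. It remains to check the last action of each link.

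- The main and repair links end in $z'_kC_k$ and $z'_kH_{i_k}\subseteq z'_kC_k$. The set $z'_kC_k$ is the first box of the connector, or $\{\mathrm{id}\}$ if $k=K$.
- The connector ends in $z_{k+1}C_k$. By (4), this is the union of the first boxes of the next main and repair links.

Let $r_0=z_1|_B$. Its fiber is $z_1C_0$, which by (4) is covered by the first boxes of the first main and repair links.

For each other $r\in R$, add a *fallback* rule. Its box is the whole fiber of $r$, its value is $M+\operatorname{dist}(r,r_0)$, and its action starts a shortest walk from $r$ to $r_0$. These rules satisfy (S3), and all values are at most $\frac34V+D\le V$.

Finally, each rule of a link comes from a position on one of its hops. We attribute the goal rule to the final position of the last main link, which produced no rule. A hop visits each configuration at most once, so Step 3 leaves at most three of these rules in each fiber. With the fallback there are at most four, and their values are distinct. This proves (S1), and (S2) holds by construction. ∎

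## 6 Lower Bounds

We first show that the tables of a descending heuristic must sometimes grow with the diameter.

Take distinct primes $p_1,\dots,p_k$ with $\sum_j1/p_j\le1/3$. The *gear puzzle* has $k$ rings, with $p_j$ pieces on ring $j$. Its two actions turn all rings one step forward or one step backward. Its states form a cycle of length $N=\prod_jp_j$, so $D=\lfloor N/2\rfloor$.

**Theorem 10 (Heuristics need large tables).** *Every descending heuristic for the gear puzzle has a table that sees a piece of every ring. That table has arity at least $k$ and size $N\ge2D$.*

*Proof.* Identify states with integers modulo $N$, and suppose that every table misses a ring. Then $h=\sum_jh_j$, where $h_j$ has period $N/p_j$.

Let $f(t)=h(t+1)-h(t)$, and define $f_j$ from $h_j$ in the same way. Each $f_j$ sums to zero over any $N/p_j$ consecutive integers. Let $U=\sum_jU_j$, where the $U_j$ are independent and uniform on $\{0,\dots,N/p_j-1\}$. Averaging first over $U_j$ gives $\mathbb Ef_j(t+U)=0$. Hence $\mathbb Ef(t+U)=0$ for every $t$.

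Since $0\le U\le N/3-1\le D-1$, the function $f$ cannot be strictly positive, or strictly negative, on $D$ consecutive integers.

Now descend from a state at distance $D$ from the goal. A strictly descending walk on a cycle never turns back, and it can be continued until it reaches the goal. It therefore takes at least $D$ steps in one direction, which is a contradiction. ∎

Choose the first $k$ primes above $3k$. Then $\log D=\Theta(k\log k)$, and for large $k$ we can add motionless pieces so that $n=D$. Thus, for heuristics, Corollary 4 is optimal up to a polynomial in size, and up to a factor $\log\log(nD)$ in arity. The example also shows that Corollary 5(b) fails for heuristics if the hypothesis on the group is dropped.

**Remark 11.** Theorem 10 does not apply to policies. Always turning forward solves the gear puzzle within $2D$ steps without looking at any piece.

The solutions given by Theorem 3 take detours. The next result shows that some detours are necessary.

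**Theorem 12 (Shortest solutions need large contexts).** *For every $k\ge2$ there is a puzzle with $n=3k^2$ and $D\le4k^2$ that has the following property. Take any context model whose contexts each see fewer than $k$ pieces, possibly together with the last action, and take any parameters. Then some state has a unique shortest solution, and its LTS loss is at least $2^k$.*

*Proof.* The pilot slides left and right, like a blank, along a corridor of $k$ blocks of $k$ cells. Each cell has a *switch*, made of two further pieces on two further locations. The switch is on when these pieces are swapped.

The action *press* flips the switch of the pilot's cell. If that cell is not the first of its block, it also flips the switch of the block's first cell. In the goal, the pilot is at the right end and all switches are off.

The effects of the presses form a basis of $\mathbb F_2^{k^2}$. So each setting of the switches is cleared by pressing a unique set $Z$ of cells an odd number of times. The first cell of a block is in $Z$ exactly when an odd number of the block's switches are on. Any state can be reached by walking to one end, sweeping the corridor with at most one press per cell, and walking to the pilot's destination. Hence $D\le4k^2$.

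Start the pilot at the left end. The unique shortest solution walks right and presses once at each cell of $Z$. We choose the initial switches block by block, from the last block to the first.

Suppose that the blocks after block $j$ are chosen, and let $w\in\{0,1\}^k$ be the setting of block $j$. When the shortest solution reaches this block, all earlier switches are off and the others are untouched. The last action is *right*, or there is none if $j=1$. So the active contexts depend only on $w$, and not on the initial settings of the earlier blocks.

Let $f(w)$ be the score of *press* minus that of *right* at this moment. It is a sum of functions that each ignore some coordinate of $w$. Therefore

$$
\sum_w(-1)^{w_1+\dots+w_k}f(w)=0.
$$

So $f$ cannot be positive on all odd $w$ and negative on all even $w$. Choose $w$ for which the required action scores no more than the other one. The required action then has probability at most $1/2$. After all $k$ blocks are chosen, the shortest solution has probability at most $2^{-k}$. ∎

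By Corollary 4, a model of arity $O(\log n)$ solves this same puzzle in polynomially many expansions. For large $n$, no parameters of that model give all shortest solutions a loss below $2^{\sqrt{n/3}}$. The loss attainable on an optimal solver's trajectories can therefore greatly understate what a context model can do.

## 7 Conclusion

Every permutation puzzle can be solved by a context model, and by a descending additive heuristic, of size polynomial in the number of pieces and the diameter. Constant arity suffices for sliding-tile puzzles and for primitive group puzzles of polynomial diameter. On puzzles of polynomial diameter, restricting the policy to this convex family therefore costs at most a polynomial factor in search time. The puzzle itself provides the memory that macros require, in exchange for longer solutions.

These are asymptotic results about what the models can represent. The exponents are large, and for the $3\times3\times3$ cube the threshold $\Lambda$ exceeds the number of states. We have not shown that pairs of cubies suffice there, or that the search-and-learn loop finds parameters as good as ours.

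Our lower bound on table size holds only for heuristics. We do not know whether policies of some absolute constant arity solve every permutation puzzle in $\mathrm{poly}(n,D)$ expansions. Puzzles in which each piece can reach only a bounded number of locations are the natural test, since our bound on their arity is logarithmic.

## A Proof of Lemma 8

We use the standard canonical-path argument for graphs with symmetry; see Diaconis and Saloff-Coste [1993].

Draw $x,y\in X$ independently and uniformly, and let $\Gamma$ be a uniformly random shortest path from $x$ to $y$. By Lemma 2, the law of $\Gamma$ is invariant under relabeling by $H=H_{\{1\}}$. Every orbit of $H$ has at least $|X|/n$ states, and $\Gamma$ has at most $D+1$ states. Hence, for every $z\in X$,

$$
\Pr(z\in\Gamma)\le\frac{n(D+1)}{|X|}=\frac{\kappa}{|X|}. \tag{6}
$$

(a) Project $\Gamma$ to the graph on $R$, and erase its loops in the order in which they close. The result is a hop from $x|_B$ to $y|_B$ that visits only configurations visited by $\Gamma$. Let $\mu_{r,r'}$ be its law given $x|_B=r$ and $y|_B=r'$.

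The configurations $x|_B$ and $y|_B$ are independent and uniform. Summing (6) over a fiber, which has $|X|/|R|$ states, proves the claim.

(b) For an edge $\{z,z'\}$ of $X$, let $c(z,z')$ be the probability that $\Gamma$ uses it in either direction. A shortest path uses at most two edges at any state, so (6) gives $\sum_{z'}c(z,z')\le2\kappa/|X|$. For neighbours $z,z'$, define

$$
S(z,z')=\frac{|X|}{4\kappa}\,c(z,z'),
$$

and put the remaining probability, which is at least $1/2$, on $S(z,z)$. Then $S$ is symmetric and positive semidefinite. It is invariant under $H$, so the probability of each action depends only on the pilot's location.

Let $f$ have sum zero. The Cauchy–Schwarz inequality along $\Gamma$ gives

$$
\frac{2\|f\|_2^2}{|X|}=\mathbb E\big(f(x)-f(y)\big)^2\le D\sum_{\{z,z'\}}c(z,z')\big(f(z)-f(z')\big)^2=\frac{4\kappa D}{|X|}\,\langle f,f-Sf\rangle .
$$

So the eigenvalues of $S$ on functions of sum zero lie in $[0,\,1-1/(2\kappa D)]$, which proves the claim. ∎
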